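\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{{\mathcal M}_\infty}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How many Laplace transforms can a given measure tell apart?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every probability measure $\nu$ on $[0,\infty)$ and every $1\le p<\infty$, the covering and bracketing numbers of the bounded completely monotone functions in $L^p(\nu)$ are determined up to a constant factor in the radius. The answer is expressed through averages of a Cauchy determinant. For Lebesgue measure on $[0,1]$ it gives the first two terms of both entropies, with exact constants.
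\end{abstract}

\section{Introduction}

A function $f$ on $(0,\infty)$ is completely monotone if $(-1)^nf^{(n)}\ge0$ for every $n\ge 0$. By Bernstein's theorem, those bounded by $1$ form the class
$$
\cM=\Big\{f:\ f(t)=\int_{[0,\infty)} e^{-tx}\mu(dx),\ \mu\ge0,\ \|\mu\|\le1\Big\},
$$
which we regard as a class of functions on $[0,\infty)$. It contains the survival functions of all mixtures of exponential distributions, so its size matters in nonparametric estimation; see \cite{Jewell}.

Fix $1\le p<\infty$ and a probability measure $\nu$ on $[0,\infty)$, and write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. Let $N(\eps)$ be the least number of open balls of radius $\eps$ that cover $\cM$. Let $\Nb(\eps)$ be the least number of brackets $\{f:\underline f\le f\le\overline f\}$ with $\|\overline f-\underline f\|_p\le\eps$ that cover it. Then $N(\eps)\le\Nb(\eps)$.

These numbers were studied by \cite{GLW}. They proved that
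\begin{equation}\label{old}
\log\Nb(\eps)\le CT|\log\eps|^2
\end{equation}
when an interval $[\gamma,\gamma e^T]$, $T\ge1$, has measure at least $1-(\eps/4)^p$. For $p=2$ and Lebesgue measure on $[0,1]$, they showed that both entropies have order $|\log\eps|^3$. Their lower bound comes from the small deviations of a smooth Gaussian process.

Later progress has mostly been on the Gaussian side. \cite{AGKLS} extended the order $|\log\eps|^3$ to weighted versions of $\cM$ in $L^2[0,1]$. They also gave exact leading constants for the $L^2$ small deviations of related processes and for the entropy of the corresponding ellipsoids. \cite{LS} showed that, for the process of \cite{GLW}, the logarithm of the small deviation probability in the supremum norm is
$$
-\frac{2}{3\pi^2}|\log\eps|^3+O\big(|\log\eps|^{5/2}\sqrt{\log|\log\eps|}\big).
$$
The duality that leads from such estimates to $\cM$ is tied to $p=2$, loses constant factors in the entropy, and produces no brackets.

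We work with $\cM$ directly, and assume nothing about $\nu$. With the convention $0/0=0$, put
$$
\Delta(t_1,\dots,t_n)=\prod_{i<j}\frac{|t_i-t_j|}{t_i+t_j},\qquad
D_n=\Big(\int\Delta^p\,d\nu^n\Big)^{1/p},\qquad
Z(\lambda)=\max_{n\ge0}\frac{\lambda^nD_n}{n!},
$$
where $D_0=D_1=1$. The function $Z$ describes both counting problems at all scales.

\begin{theorem}\label{main}
There are an absolute constant $c>0$ and a constant $C$ depending only on $p$ such that, for every probability measure $\nu$ on $[0,\infty)$ and every $\eps>0$,
$$
Z(c/\eps)\le N(\eps)\le\Nb(\eps)\le Z(C/\eps).
$$
In particular, $\Nb(C\eps/c)\le N(\eps)$.
\end{theorem}

The statement resembles the formula of \cite{GKS} for the entropy numbers of diagonal operators. Since constants enter only through the radius, it yields exact asymptotics. The first two parts of the next theorem sharpen the two results of \cite{GLW}. The third shows that $\cM$ can also have any polynomial entropy exponent in $(0,1)$.

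\begin{theorem}\label{explicit}
(i) Let $\gamma>0$, $T\ge1$ and $m=\log(1/(\eps T))\ge1$. If $\nu([\gamma,\gamma e^T])\ge1-(\eps T)^p$, then
$$
\log\Nb(\eps)\le\frac{T}{\pi^2}(m^2-m\log m)+C(Tm+m^2).
$$
For the measure $\nu(dt)=dt/(Tt)$ on $[\gamma,\gamma e^T]$,
$$
\log N(\eps)\ge\frac{T}{\pi^2}(m^2-m\log m)-CTm .
$$
Here $C$ depends only on $p$.

(ii) Let $\nu$ be Lebesgue measure on $[0,1]$. As $\eps\to0$, each of $\log N(\eps)$ and $\log\Nb(\eps)$ equals
$$
\frac{p}{3\pi^2}|\log\eps|^3-\frac{3p-2}{2\pi^2}|\log\eps|^2\log|\log\eps|+O(|\log\eps|^2).
$$

(iii) Let $\alpha>0$, and let $\nu$ be carried by the points $2^j$, $j\ge1$, with masses proportional to $j^{-1-\alpha}$. As $\eps\to0$,
$$
\log N(\eps)\asymp\log\Nb(\eps)\asymp\eps^{-p/(p+\alpha)}.
$$
\end{theorem}

For $p=2$, the leading coefficient in (ii) agrees with the small deviation constant of \cite{LS}. If $\nu(\{0\})=0$, the transforms of probability measures are dense in $\cM$, and both theorems hold for that subclass as well.

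Section 2 computes the volumes of finite dimensional images of $\cM$ and proves a change of density lemma. Both halves of Theorem~\ref{main} use these tools. The brackets are built in Section 3, where the key fact is that the remainder in a rational interpolation formula is a Blaschke product times a function of uniformly bounded variation. Section 4 contains the lower bound, and Section 5 the estimates of $Z$ that give Theorem~\ref{explicit}. From now on, $c$ and $C$ are positive constants that may change from line to line and, unless stated otherwise, depend at most on $p$.

\section{Volumes of Convex Hulls}

We first reduce Theorem~\ref{main} to finitely supported measures. Choose measurable maps $\tau_k:[0,\infty)\to(0,\infty)$ with finite range such that $\tau_k(t)\to t$ for each $t$. Let $\nu_k$ be the image of $\nu$ under $\tau_k$. By dominated convergence, each $D_n$ computed for $\nu_k$ tends to its value for $\nu$. Since $D_n\le1$, the same is true of $Z(\lambda)$.

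Put $\delta=\tau_k(0)$, and note that $|f(s)-f(t)|\le|\log(s/t)|$ for $f\in\cM$ and $s,t>0$. Given $f\in\cM$, let $\tilde f(t)=\int e^{-t\min(x,\delta^{-1/2})}\mu(dx)$. Then $|f-\tilde f\circ\tau_k|$ is at most $\sqrt\delta$ at $0$, and at most $e^{-t/\sqrt\delta}+|\log(\tau_k(t)/t)|$ at $t>0$. Conversely, given $\tilde f\in\cM$, let $f=\tilde f(\cdot+\delta)$. The same difference now vanishes at $0$ and is at most $|\log(\tau_k(t)/(t+\delta))|$ elsewhere. So each member of either of the classes $\cM$ and $\cM\circ\tau_k$ is pointwise within $\eta_k$ of a member of the other, for a single function $\eta_k\le1$ with $\|\eta_k\|_p\to0$.

Brackets for $\nu_k$ can be composed with $\tau_k$, and centres of balls for $\nu$ can be replaced by their conditional expectations given $\tau_k$. Hence, displaying the measure in the notation,
$$
\Nb(2\eps;\nu)\le\Nb(\eps;\nu_k),\qquad N(2\eps;\nu_k)\le N(\eps;\nu)
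$$
for large $k$. Therefore \emph{in Sections 2--4 we assume that $\nu$ has finite support $S\subset(0,\infty)$.}

We use a classical volume formula; see \cite{KS}, or Section 2 and Theorem 3.4 of \cite{ALM}. If $\zeta:[0,1]\to\RR^n$ is a $C^1$ curve with $\det(\zeta'(y_1),\dots,\zeta'(y_n))>0$ for $0<y_1<\dots<y_n<1$, then its convex hull has volume
\begin{equation}\label{hull}
\frac1{n!}\int_{0<y_1<\dots<y_n<1}\det(\zeta'(y_1),\dots,\zeta'(y_n))\,dy .
\end{equation}

\begin{lemma}\label{volume}
Let $\sigma_1,\dots,\sigma_n$ be nonzero positive measures with finite supports in $(0,\infty)$, such that $\max\operatorname{supp}\sigma_i\le\min\operatorname{supp}\sigma_{i+1}$. Then
$$
\vol\Big\{\Big(\int f\,d\sigma_i\Big)_{i\le n}:f\in\cM\Big\}=\frac1{n!}\int\Delta\,d\sigma_1\cdots d\sigma_n .
$$
In particular, $\{(f(t_1),\dots,f(t_n)):f\in\cM\}$ has volume $\Delta(t_1,\dots,t_n)/n!$.
\end{lemma}

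\begin{proof}
By a dilation we may assume that the supports lie in $[1,\infty)$. We may also assume that they are disjoint, by translating $\sigma_i$ by $i\eta$ and letting $\eta\downarrow0$. The set in question is the convex hull of the curve with coordinates $\zeta_i(y)=\int y^t\sigma_i(dt)$, $0\le y\le1$. The generalized Vandermonde determinant $\det(t_iy_j^{t_i-1})$ is positive when the $t_i$ and the $y_j$ increase strictly. By multilinearity, (\ref{hull}) applies, and it remains to check that
$$
J(t):=\int_{0<y_1<\dots<y_n<1}\det(t_iy_j^{t_i-1})\,dy=\Delta(t),\qquad t_1<\dots<t_n .
$$
This identity goes back to \cite{deBruijn}; here is a short induction. Expanding along the last column and using homogeneity and the case $n-1$, we get
$$
J(t)=\frac{1}{\sum_jt_j}\sum_{i}(-1)^{n-i}t_i\,\Delta\big((t_j)_{j\ne i}\big)
=\frac{\Delta(t)}{\sum_jt_j}\sum_it_i\prod_{j\ne i}\frac{t_i+t_j}{t_i-t_j}.
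$$
The last sum is half the sum of the residues of $\prod_j(z+t_j)/(z-t_j)$. By expansion at infinity it equals $\sum_jt_j$.
\end{proof}

By Cauchy's determinant identity,
$$
\Delta(t_1,\dots,t_n)^2=\det\Big(\frac{2\sqrt{t_it_j}}{t_i+t_j}\Big).
$$
This is the Gram determinant of the unit vectors $k_{t_i}\in L^2(0,\infty)$, where $k_t(x)=\sqrt{2t}\,e^{-tx}$. The next lemma makes the maximum of a Gram determinant comparable to its averages. It combines a change of density in the manner of \cite{Lewis} with a comparison of the kind used by \cite{Nikolov} for the largest simplex problem.

\begin{lemma}\label{density}
Let $\omega$ be a probability measure with finite support $X$. Let $v_x$, $x\in X$, be nonzero vectors spanning a Euclidean space of dimension at least $n\ge1$, and put $V(s)=\det(\inner{v_{s_i}}{v_{s_j}})^{1/2}$ for $s\in X^n$. There is $g:X\to(0,\infty)$ such that $\sigma=g^p\omega$ is a probability measure, and $F(s)=V(s)/\prod_ig(s_i)$ and $M=\max F$ satisfy
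\begin{equation}\label{reverse}
\int F^q\,d\sigma^n\ge e^{-n}M^q,\qquad 0<q\le2 .
\end{equation}
Moreover, $\|V\|_{L^p(\omega^n)}\le M\le e^n\|V\|_{L^p(\omega^n)}$.
\end{lemma}

\begin{proof}
Consider the convex function
$$
\Psi(y)=\max_{s:V(s)>0}\Big(\log V(s)-\sum_iy(s_i)\Big)+\frac np\log\int e^{py}d\omega,\qquad y\in\RR^X .
$$
It is unchanged when a constant is added to $y$, so we normalize $\int e^{py}d\omega=1$. Then $y$ is bounded above. Each $x\in X$ belongs to a tuple with $V>0$, so $\Psi\to\infty$ when $\min y\to-\infty$. Thus $\Psi$ has a normalized minimizer $y$, and we set $g=e^y$. The subdifferential at $y$ contains $0$. This says that $\sigma$ is a convex combination of measures $w_s=\frac1n\sum_i\delta_{s_i}$ with $F(s)=M$.

For any positive measure $w$ on $X$, the Cauchy--Binet formula gives
$$
\int F^2dw^n=n!\,e_n\Big(\int\frac{v_xv_x^{\mathsf T}}{g(x)^2}\,w(dx)\Big),
$$
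where $e_n$ is the $n$th elementary symmetric function of the eigenvalues. By \cite{ML}, $e_n^{1/n}$ is concave on positive semidefinite matrices. For each of the measures $w_s$ above, the left side equals $n!\,n^{-n}M^2\ge e^{-n}M^2$. This proves (\ref{reverse}) for $q=2$. The other cases follow from $F/M\le1$. The last assertion follows from the case $q=1$, since $\|V\|_{L^p(\omega^n)}=\|F\|_{L^p(\sigma^n)}$.
\end{proof}

For the upper bound we need a single weight that serves all dimensions up to $n$.

\begin{corollary}\label{weight}
For $n\ge1$ and $\eps>0$ there is $g:S\to(0,\infty)$ with $\|g\|_p\le1$ such that
$$
\frac{\Delta(s_1,\dots,s_k)}{k!\,\prod_{i=1}^k\eps g(s_i)}\le(2e^2)^nZ(1/\eps),\qquad 0\le k\le n,\quad s\in S^k .
$$
\end{corollary}

\begin{proof}
Put $a=n\eps$. Form $X$ by adding $n$ new points to $S$. Let $\omega$ equal $\nu/2$ on $S$ and give mass $1/(2n)$ to each new point. Attach $k_t$ to $t\in S$. To the new points attach vectors of length $a$, orthogonal to each other and to all the $k_t$. Since $n^j\ge j!$ for $j\le n$,
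$$
\|V\|_{L^p(\omega^n)}\le\max_{j\le n}a^{n-j}D_j\le a^nZ(1/\eps).
$$
Let $\tilde g$ be the weight from Lemma~\ref{density}, and let $g=\tilde g/2$ on $S$, so that $\|g\|_p\le1$. The mean of $\tilde g$ over the new points is at most $2$, so its $n-k$ smallest values there have product at most $2^{n-k}$. Completing $s$ with those points gives
$$
a^{n-k}\Delta(s)\le e^na^nZ(1/\eps)\,2^n\prod_{i=1}^kg(s_i).
$$
Now use $n^k/k!\le e^n$.
\end{proof}

\section{Upper Bound Estimate}

For distinct $t_1,\dots,t_n>0$, let
$$
B(t)=\prod_{i=1}^n\frac{t-t_i}{t+t_i},\qquad
E=\Big\{\frac{P(t)}{\prod_i(t+t_i)}:\ P\mbox{ a real polynomial},\ \deg P<n\Big\}.
$$
We interpolate $f$ at the points $t_i$ by a member of $E$. The remainder is given by a contour integral familiar from the theory of M\"untz polynomials; see \cite{BE}. What we need is a bound on its variation that depends neither on $n$ nor on the points.

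\begin{lemma}\label{variation}
Every $f\in\cM$ can be written on $(0,\infty)$ as $f=R_f+Bh_f$, where $R_f\in E$, $|h_f|\le4$, and the total variation of $h_f$ is at most $8$.
\end{lemma}

\begin{proof}
Let $\beta_i$ be the residue of $B$ at $-t_i$. Then $1/B(t)=B(-t)=1-\sum_i\beta_i/(t-t_i)$. Define
$$
h_f(t)=\frac{f(t)}{B(t)}+\sum_i\frac{\beta_if(t_i)}{t-t_i}.
$$
The singularities are removable, and $f-Bh_f\in E$. By integration against $\mu$, it suffices to prove the bounds for $f(t)=e^{-xt}$. If $x=0$, then $h_f=1$. So let $x>0$.

For $r>0$ put
$$
b_i(r)=\frac{2t_ir}{t_i^2+r^2}\in(0,1],\qquad d(r)=\frac1r\sum_ib_i(r).
$$
The function $d$ decreases to $0$, so there is a unique $r_0$ with $x=d(r_0)+1/r_0$. If $|z|=r$ and $\operatorname{Re}z=ar$, then
\begin{equation}\label{modulus}
\log|e^{xz}B(z)|=arx-\sum_i\artanh(ab_i(r)).
\end{equation}
This vanishes on the imaginary axis. For $r=r_0$ and $a\ge0$ it is at most $ar_0(x-d(r_0))\le1$.

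Next let $r\ge2r_0$ and $-1/2\le a\le0$. We have $\artanh y\le y+\frac49y^3$ for $0\le y\le\frac12$, and
$$
r\big(d(r/2)-d(r)\big)=\frac32\sum_i\frac{t_ir^3}{(t_i^2+r^2/4)(t_i^2+r^2)}\ge\frac3{16}\sum_ib_i(r)^3 .
$$
Hence
$$
\sum_i\artanh(|a|b_i(r))\le|a|rd(r)+\frac{|a|}9\sum_ib_i(r)^3\le|a|rd(r/2)\le|a|rd(r_0),
$$
and (\ref{modulus}) is at most $-|a|r/r_0$.

Let $\mathcal C$ be the contour, symmetric about the real axis and oriented upwards, whose upper half is as follows. It runs along $|z|=r_0$ from $r_0$ to $ir_0$, then along the imaginary axis to $2ir_0$, then along $|z|=2r_0$ to the ray $\arg z=2\pi/3$, and then along this ray to infinity. The bounds above give
$$
\int_{\mathcal C}|e^{xz}B(z)|\frac{|dz|}{|z|}\le\pi e+2\log2+\frac\pi3+2\int_2^\infty e^{-v/2}\frac{dv}v<12 .
$$
Closing the contour to the left and summing the residues at $-t,-t_1,\dots,-t_n$, we find
$$
h_f(t)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{xz}B(z)}{z+t}\,dz .
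$$
On $\mathcal C$ we have $|z+t|\ge(|z|+t)/2$, and so $\int_0^\infty|z+t|^{-2}dt\le4/|z|$. It follows that $|h_f|\le12/\pi$ and $\int_0^\infty|h_f'|\le24/\pi$.
\end{proof}

The second lemma shows that $n$ well chosen values control a member of $E$ on all of $S$, at a cost exponential in $n$.

\begin{lemma}\label{points}
Let $|S|\ge n$ and $W:S\to(0,\infty)$. There are distinct $s_1,\dots,s_n\in S$ such that
$$
\Pi=\{R\in E:|R(s_i)|\le W(s_i),\ i\le n\}
$$
is covered by $C^n$ translates of $U=\{R\in E:|R|\le W\mbox{ on }S\}$.
\end{lemma}

\begin{proof}
Identify $E$ with $\RR^n$, and write $R(t)/W(t)=\inner R{\psi(t)}$ for $t\in S$. The vectors $\psi(t)$ span $\RR^n$. Choose the coordinates so that the unit ball is the ellipsoid of least volume containing all $\pm\psi(t)$. By the theorem of \cite{John}, there are $c_t\ge0$ with $\sum c_t=n$ and $\sum c_t\psi(t)\psi(t)^{\mathsf T}=I$. The Cauchy--Binet formula gives
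$$
1\le\frac{n^n}{n!}\max_{s\in S^n}\det(\psi(s_1),\dots,\psi(s_n))^2 .
$$
For a maximizing $s$ we thus have $\vol\Pi\le(2\sqrt e)^n$.

There is an invertible matrix $A$ such that $\psi(t)$ is a positive multiple of $A(1,t,\dots,t^{n-1})^{\mathsf T}$. Normalize the latter vector to unit length and let $t$ run through $[\min S,\max S]$. The resulting spherical curve meets each hyperplane through $0$ for at most $n-1$ values of $t$. By Crofton's formula, its length is $\pi$ times the mean number of such values for a uniformly random hyperplane; see \cite{EK}. So the curve has a $1$-Lipschitz parametrization $\theta$ on $[0,4n]$. Since $|\psi(t)|\le1$, the set $U$ contains every $R$ with $\sup_u|\inner R{\theta(u)}|\le1$.

Now impose the conditions $|\inner R{\theta(k)}|\le1$ for $k=0,\dots,4n$, and
$$
|\inner R{\theta(k2^{-j})-\theta((k-1)2^{-j})}|\le2^{-j/2},\qquad j\ge1,\quad 1\le k\le4n2^j .
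$$
Summing along dyadic expansions shows that they imply $R\in4U$. By the inequality of \cite{Sidak}, the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The Gaussian density is less than $1$. So, with $\xi$ standard normal,
$$
\vol(4U)\ge\PP(|\xi|\le1)^{4n+1}\prod_{j\ge1}\PP(|\xi|\le2^{j/2})^{4n2^j}\ge c^n .
$$
Finally $U\subset\Pi$, so a maximal packing covers $\Pi$ by at most
$$
\vol(\Pi+U/2)/\vol(U/2)\le3^n\vol\Pi/\vol U\le C^n
$$
translates of $U$.
\end{proof}

We now prove the upper bound in Theorem~\ref{main}. One bracket of size $1$ covers $\cM$, so let $\eps<1$. Choose $n\ge1$ with $Z(1/\eps)=\eps^{-n}D_n/n!$. Then $D_n>0$ and $D_{n+1}\le(n+1)\eps D_n$. Since
$$
\Delta(t_1,\dots,t_n,t)=\Delta(t_1,\dots,t_n)\,|B(t)|,
$$
the ratio $(D_{n+1}/D_n)^p$ is an average of $\|B\|_p^p$ over tuples of distinct points of $S$. Fix such a tuple with $\|B\|_p\le2n\eps$. We partition $\cM$ in three steps.

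First we treat the remainders. By Theorem 2.7.5 of \cite{VW}, for any probability measure $Q$ the monotone functions with values in $[0,1]$ are covered by $e^{C/\delta}$ brackets of size $\delta$ in $L^p(Q)$, where $C$ depends only on $p$. By Lemma~\ref{variation}, $h_f$ is a difference of two monotone functions with values in $[0,12]$. Cover these by brackets of size $1/(4n)$ for $Q=|B|^p\nu/\|B\|_p^p$. This divides $\cM$ into at most $C^n$ classes. Each class has a function $w\ge0$ such that
\begin{equation}\label{rem}
\|w\|_p\le\eps,\qquad |Bh_f-Bh_{\tilde f}|\le w\ \mbox{ on }S
\end{equation}
for all $f,\tilde f$ in the class. If $\|B\|_p=0$, we use one class and $w=0$.

Second, fix a class. Take $g$ from Corollary~\ref{weight}, put $W=w+\eps g$, and take $s_1,\dots,s_n$ from Lemma~\ref{points}. Tile $\RR^n$ by boxes with sides $l_i=\eps g(s_i)$. The boxes that meet the convex set $K=\{(f(s_i))_{i\le n}:f\in\cM\}$ lie in $K+\prod_i[-l_i,l_i]$. Adding one segment at a time, we see that this set has volume
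$$
\sum_{I\subset\{1,\dots,n\}}\vol_{|I|}(K_I)\prod_{i\notin I}2l_i,
$$
where $K_I$ is the projection of $K$ on the coordinates in $I$. By Lemma~\ref{volume} and Corollary~\ref{weight}, the number of these boxes is at most
$$
\sum_I2^{n-|I|}\frac{\Delta((s_i)_{i\in I})}{|I|!\,\prod_{i\in I}l_i}\le(6e^2)^nZ(1/\eps).
$$
Divide the class according to the box that contains $(f(s_i))_{i\le n}$.

Third, fix a member $f_0$ of one of the resulting pieces. By (\ref{rem}), $R_f-R_{f_0}\in\Pi$ for every $f$ in that piece. Divide the piece into $C^n$ parts according to a translate of $U$ that contains $R_f-R_{f_0}$.

Two functions in the same final part differ on $S$ by at most $2W+w$, and $\|2W+w\|_p\le5\eps$. The infimum and supremum of each part therefore form a bracket of size at most $5\eps$. By the choice of $n$,
$$
\Nb(5\eps)\le C^nZ(1/\eps)=\frac{(C/\eps)^nD_n}{n!}\le Z(C/\eps),
$$
which is the required upper bound.

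\section{Lower Bound Estimate}

Point values are not controlled by $\|\cdot\|_p$ uniformly in $\nu$, so we apply Lemma~\ref{volume} to integrals over consecutive intervals. The intervals will be chosen at random.

Fix $n\ge1$ with $D_n>0$. Apply Lemma~\ref{density} to $\nu$ and the vectors $k_t$, obtaining $g$, $\sigma$, $F$ and $M\ge D_n$. Let $\kappa:(0,1)\to S$ be the quantile function of $\sigma$, and write $\tilde F(u)=F(\kappa(u_1),\dots,\kappa(u_n))$. For $0=a_0<a_1<\dots<a_n=1$, define
$$
A_af=\Big(\int_{a_{i-1}}^{a_i}\frac{f(\kappa(u))}{g(\kappa(u))}\,du\Big)_{i\le n},\qquad
I(a)=\int_{\prod_i(a_{i-1},a_i)}\tilde F(u)\,du .
$$
For every function $f$ on $S$,
$$
\|A_af\|_{\ell^1}\le\|f/g\|_{L^1(\sigma)}\le\|f/g\|_{L^p(\sigma)}=\|f\|_p .
$$
So $A_a$ maps a ball of radius $\eps$ into a set of volume at most $(2\eps)^n/n!$. By Lemma~\ref{volume}, $A_a\cM$ has volume $I(a)/n!$. Hence
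\begin{equation}\label{box}
N(\eps)\ge(2\eps)^{-n}I(a).
\end{equation}

Let $a_1,\dots,a_{n-1}$ be the order statistics of independent uniform variables on $(0,1)$. Put $\Omega=\{0<u_1<\dots<u_n<1\}$ and $P(u)=\prod_{i=1}^{n-1}(u_{i+1}-u_i)$. The $a_i$ interlace a given $u\in\Omega$ with probability $(n-1)!\,P(u)$. By H\"older's inequality,
$$
\EE I(a)=(n-1)!\int_\Omega\tilde FP\ge(n-1)!\Big(\int_\Omega\tilde F^{1/3}\Big)^3\Big(\int_\Omega P^{-1/2}\Big)^{-2}.
$$
By symmetry and (\ref{reverse}), $\int_\Omega\tilde F^{1/3}\ge e^{-n}M^{1/3}/n!$. Dirichlet's integral and the duplication formula give
$$
\Big(\int_\Omega P^{-1/2}\Big)^2=\frac{\pi^{n-1}}{\Gamma(\frac{n+3}2)^2}
\le\frac{\pi^{n-1}}{\Gamma(\frac{n+2}2)\Gamma(\frac{n+3}2)}\le\frac{(2\pi)^n}{(n+1)!}.
$$
Since $(n-1)!\,(n+1)!\ge n!^2$, we obtain $\EE I(a)\ge(2\pi e^3)^{-n}M/n!$. Together with (\ref{box}), this gives
$$
N(\eps)\ge\frac{D_n}{(4\pi e^3\eps)^n\,n!}.
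$$
Maximizing over $n$ completes the proof of Theorem~\ref{main}.

\section{Determinant Estimates}

In this section $\nu$ is again arbitrary. In the variables $u_i=\log t_i$,
$$
\Delta=\exp\Big(-\sum_{i<j}G(u_i-u_j)\Big),\qquad
G(r)=\log\coth\frac{|r|}2=2\sum_{k\ \mathrm{odd}}\frac{e^{-k|r|}}k .
$$
On $(0,\infty)$ the function $G$ is convex, $G'(r)=-1/\sinh r$, and $G(r)\ge\log(1/r)$. Also $\int_\RR G=\pi^2/2$, so for $\rho\ge0$,
\begin{equation}\label{young}
\frac12\iint G(u-v)\rho(u)\rho(v)\,du\,dv\le\frac{\pi^2}4\int\rho^2 .
\end{equation}

In the next two lemmas, $J$ is a compact interval of length $T>0$, $\ell\ge1$, and $\phi:J\to[0,\ell]$ is $1$-Lipschitz. We set $\phi=0$ outside $J$, including at $-\infty$, and write
$$
H=\frac1{\pi^2}\int_J\phi^2 .
$$
The first lemma uses the device of \cite{Onsager}: remove the singularity of the kernel, and appeal to positive definiteness.

\begin{lemma}\label{Zupper}
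For every $\lambda>0$,
$$
\log Z(\lambda)\le H+4\ell^2+C\lambda\sqrt\ell\,\big\|e^{-\phi(\log t)}\big\|_p .
$$
\end{lemma}

\begin{proof}
Put $\delta=1/\ell$. Let $G_\delta$ be the even function obtained from $G$ by replacing it on $[0,\delta]$ with its tangent at $\delta$. It is convex and decreases to $0$ on $[0,\infty)$, so it is positive definite by P\'olya's criterion. Moreover $0\le G_\delta\le G$, $G_\delta(0)\le\log\ell+2$, and
$$
\int(G-G_\delta)\le2\int_0^\delta(G(r)-G(\delta))\,dr=2\int_0^\delta\frac{r\,dr}{\sinh r}\le2\delta .
$$
For $y\ge0$, the series for $G$ gives
\begin{equation}\label{tail}
\int_y^\infty G_\delta\le\frac{\pi^2}4e^{-y}\le4G(y+1)\le4\int_y^{y+1}G_\delta .
\end{equation}
Let $J'$ be the union of the two unit intervals adjacent to $J$, and let $\rho=2\pi^{-2}(\phi+4\ell1_{J'})$. Let $\bar\phi$ be the continuous extension of $\phi|_J$ that is constant on each side of $J$. By (\ref{tail}) and the Lipschitz condition, for $u\in J$,
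$$
G_\delta*\rho(u)\ge\frac2{\pi^2}\,G_\delta*\bar\phi(u)\ge\frac2{\pi^2}\big(G*\bar\phi(u)-2\big)\ge\phi(u)-C .
$$
For $u_1,\dots,u_k\in J$, apply positive definiteness to the signed measure $\sum_i\delta_{u_i}-\rho\,du$. With (\ref{young}) this yields
\begin{align*}
\sum_{i<j}G(u_i-u_j)&\ge\sum_iG_\delta*\rho(u_i)-\frac k2G_\delta(0)-\frac{\pi^2}4\int\rho^2\\
&\ge\sum_i\Big(\phi(u_i)-\frac12\log\ell-C\Big)-H-4\ell^2 .
\end{align*}
Deleting points does not decrease $\Delta$. So for arbitrary $t_1,\dots,t_n\ge0$, deleting those with $\log t_i\notin J$, we get
$$
\Delta(t_1,\dots,t_n)\le e^{H+4\ell^2}\prod_{i=1}^n\big(C\sqrt\ell\,e^{-\phi(\log t_i)}\big)
$$
with $C\ge1$. Take the norm in $L^p(\nu^n)$ and use $x^n/n!\le e^x$.
\end{proof}

\begin{lemma}\label{Zlower}
Suppose that $n=2\pi^{-2}\int_J\phi$ is a positive integer. Suppose also that, under $\nu$, the variable $\log t$ has a density $v$ with $v\ge(be^\phi)^p$ on $J$, for some $b>0$. Then
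$$
\log Z(\lambda)\ge H+n\log\Big[\frac{\lambda b}{\sqrt{nT}}\Big(\frac n{e\ell}\Big)^{1/p}\Big].
$$
\end{lemma}

\begin{proof}
Let $\rho=2\pi^{-2}\phi$, and cut $J$ into intervals $I_1,\dots,I_n$ with $\int_{I_i}\rho=1$. Let $U_i$ be independent, with densities $\rho1_{I_i}$. By symmetry and Jensen's inequality,
$$
\log D_n\ge\frac1p\log n!-\EE\sum_{i<j}G(U_i-U_j)+\frac1p\int\rho\log\frac v\rho .
$$
The expectation is the left side of (\ref{young}) with the squares $I_i\times I_i$ removed. So it is at most
$$
H-\frac12\sum_iG(|I_i|)\le H-\frac n2G(T/n)\le H-\frac n2\log\frac nT .
$$
Since $\rho\le\ell$ and $\int\rho\phi=2H$, the last term in the bound for $\log D_n$ is at least $n\log b+2H-(n/p)\log\ell$. The claim follows from $(n/e)^n\le n!\le n^n$.
\end{proof}

We now prove Theorem~\ref{explicit}. By Theorem~\ref{main}, it suffices to estimate $\log Z(\lambda)$ when $\lambda$ is a constant multiple of $1/\eps$.

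For (i), we have $\lambda\asymp Te^m$. Take $J=[\log\gamma,\log\gamma+T]$, and let $\phi=\ell$ on $J$. Here $\ell$ is the least number not below $m-\frac12\log m$ for which $n=2T\ell/\pi^2$ is an integer. Then $\ell\ge1$ and $\ell=m-\frac12\log m+O(1)$, so
$$
H=\frac T{\pi^2}(m^2-m\log m)+O(Tm),\qquad \lambda e^{-\ell}\asymp T\sqrt m .
$$
The hypothesis on $\nu$ gives $\|e^{-\phi(\log t)}\|_p\le e^{-\ell}+e^{-m}$. Hence the last term in Lemma~\ref{Zupper} is $O(Tm)$, and the upper bound follows. For the measure $dt/(Tt)$, use Lemma~\ref{Zlower} with $b=T^{-1/p}e^{-\ell}$. The quantity in square brackets is of order $1$, and $n=O(Tm)$. This gives the lower bound.

For (ii), write $L=|\log\eps|$, and choose
$$
\ell=L-\Big(\frac32-\frac1p\Big)\log L+O(1)
$$
so that $n=p\ell^2/\pi^2$ is an integer. Take $J=[-p\ell,0]$ and $\phi(u)=\ell+u/p$ on $J$. Then
$$
H=\frac{p\ell^3}{3\pi^2},\qquad \lambda e^{-\ell}\asymp\ell^{3/2-1/p},\qquad
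\|e^{-\phi(\log t)}\|_p=(p\ell+1)^{1/p}e^{-\ell}.
$$
Lemma~\ref{Zupper} gives $\log Z(\lambda)\le H+O(\ell^2)$. The density of $\log t$ on $J$ is $e^u$, so Lemma~\ref{Zlower} applies with $b=e^{-\ell}$. The quantity in square brackets is again of order $1$, and so $\log Z(\lambda)\ge H-O(\ell^2)$. Expanding $\ell^3$, we obtain
$$
\log Z(\lambda)=\frac p{3\pi^2}L^3-\frac{3p-2}{2\pi^2}L^2\log L+O(L^2).
$$

For (iii), let $w_j=\nu(\{2^j\})$, and allow constants to depend on $\alpha$. Since $\sum_{k\ge1}G(k\log2)<\infty$, we have $c^n\le\Delta\le1$ on $n$-tuples of distinct atoms. Thus $D_n^p=e^{O(n)}n!\,e_n(w)$, where $e_n(w)=\sum_{j_1<\dots<j_n}w_{j_1}\cdots w_{j_n}$. With $x=n^{1+\alpha}$,
$$
w_1\cdots w_n\le e_n(w)\le x^{-n}\prod_{j\ge1}(1+xw_j).
$$
Both sides are $e^{O(n)}n^{-(1+\alpha)n}$, because $\int_0^\infty\log(1+Cy^{-1-\alpha})\,dy<\infty$. Therefore
$$
\frac{\lambda^nD_n}{n!}=e^{O(n)}\big(\lambda n^{-1-\alpha/p}\big)^n .
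$$
Maximizing over $n$ gives $\log Z(\lambda)\asymp\lambda^{p/(p+\alpha)}$ as $\lambda\to\infty$, and Theorem~\ref{explicit} is proved.

\end{document}
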